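# The networks on which consensus forces expected utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who maximize the same expected utility, and who watch one another on a strongly connected directed network, end up approving of their neighbors' limit actions. We ask on which networks the converse holds. With finitely many parameters and actions, we let the players share an arbitrary closed choice correspondence, and we require approval under every prior and information structure. This requirement forces expected utility if and only if the network has a *staircase*, a locally consistent system of heights that descends along the links. The directed ring of three players has one. We also characterize the networks that demand no more of a correspondence than two players do. Finally, suppose approval is required even when a player sees only a mutually known part of her neighbor's limit actions. Then the networks that force expected utility are exactly those with a one-way link.

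*JEL classification:* C72; D81; D83; D85

## 1. Introduction

Many results say that like-minded agents who keep watching each other cannot disagree forever. They differ in what "like-minded" means.

In the literature on *learning in social networks*, it means having the same utility function (Bala and Goyal, 1998; Gale and Kariv, 2003; Mossel et al., 2015). A general statement is due to Rosenberg, Solan and Vieille (2009), henceforth RSV. By their property **P2**, on a strongly connected directed network, the limit actions that a player observes are optimal given her own limit belief. Their proof adds up expected payoffs along a closed path, so it uses the utility function in an essential way.

In the literature on *getting to agreement*, it often means only that the agents map information to decisions in the same way. A sure-thing condition on this map yields agreement between two agents (Cave, 1983; Bacharach, 1985). It does not suffice on a directed ring (Parikh and Krasucki, 1990).

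Property **P2** refers to utility only through the best-reply correspondence. It therefore makes sense for any *rule*, that is, any closed correspondence from beliefs to sets of acceptable actions. Call a rule *consensual* on a network if it satisfies **P2** there, for every prior and all signals. Our question is the following. *On which networks is every consensual rule the best-reply correspondence of some utility function?* On such a network, the hypothesis of a common utility function cannot be weakened at all.

We answer this question for finite sets of parameters and actions. There are three findings.

(1) When neighbors are observed at every stage, a network forces expected utility if and only if it has a *staircase*. In a staircase, each player assigns heights to herself and to those she observes, and puts herself at the top. Two players who see the same pair agree on the difference of their heights, and not all differences are zero.

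(2) Every network forces a weaker representation, by skew-symmetric comparisons of pairs of actions. A network forces nothing more if and only if it has no *ordinal staircase*, an analogous object in which the weak axiom of revealed preference replaces the heights.

(3) RSV allow a weaker form of observation, in which a player identifies only some of her neighbor's limit actions, and the neighbor knows which ones. If approval of these actions is required, a network forces expected utility if and only if one of its links is not reciprocated.

The classification is sensitive to small changes. Arrange $n\ge 3$ players on a circle, and let all links between adjacent players be two-way, except one. For $n\le4$ this network demands no more than two players do. For $n\ge5$ it forces expected utility. Almost all large tournaments lie strictly between these extremes.

Section 2 contains the model and the results. Section 3 applies them and relates them to earlier work. Section 4 is devoted to examples, and Section 5 to proofs.

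## 2. Model and main results

### 2.1. Setup

The set $\Omega$ of parameters and the set $A$ of actions are finite. A *rule* assigns to each belief $q\in\Delta(\Omega)$ a non-empty set $B(q)\subseteq A$, in such a way that $\{q: a\in B(q)\}$ is closed for every $a$. The *cell* of $a$ is the closed cone
$$C_a=\{tq:\ t\ge0,\ a\in B(q)\}\cup\{0\}\subseteq\mathbf R_+^\Omega .$$
Cells are not assumed to be convex.

We call $B$ an *expected utility rule* if there are vectors $u_a\in\mathbf R^\Omega$ such that $B(q)=\operatorname{argmax}_a u_a\cdot q$ for every $q$. We call $B$ a *pairwise rule* if there are vectors $\varphi_{ab}=-\varphi_{ba}\in\mathbf R^\Omega$ such that, for every $q$, every $a\in B(q)$ and every $b\in A$,
$$\varphi_{ab}\cdot q\ge0,\quad\text{with equality if and only if } b\in B(q). \tag{1}$$
An expected utility rule is pairwise, with $\varphi_{ab}=u_a-u_b$.

A *network* $G$ is a strongly connected directed graph without loops, on a finite set $I$ of at least two players. A link $i\to j$ means that $i$ observes $j$. It is *two-way* if $j\to i$ is also a link, and *one-way* otherwise. We write $N_i=\{i\}\cup\{j:i\to j\}$.

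### 2.2. Information and plays

A *play* of the rule $B$ consists of a probability space, a random parameter $\omega\in\Omega$, and, for each player $i$, a filtration $(\mathcal H^i_n)_{n\ge1}$ and $\mathcal H^i_n$-measurable actions $a^i_n\in B(q^i_n)$. Here $q^i_n$ is the conditional law of $\omega$ given $\mathcal H^i_n$. Thus the prior is arbitrary, and signals may be correlated, may arrive at any stage, and may depend on past actions.

Let $\mathcal H^i_\infty$ be the $\sigma$-field generated by player $i$'s filtration, and $q^i_\infty$ the corresponding belief. Let $A^i_*$ be the set of actions that she plays infinitely often.

A play is *fully monitored* if $a^j_n$ is $\mathcal H^i_{n+1}$-measurable whenever $i\to j$. It is *partially monitored* if each link $i\to j$ comes with a non-empty random set $A^{ij}_*\subseteq A^j_*$ that is measurable with respect to both $\mathcal H^i_\infty$ and $\mathcal H^j_\infty$. The latter is the notion of observation in Definition 2.2 of RSV. A fully monitored play is partially monitored, with $A^{ij}_*=A^j_*$.

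**Definition 2.1.** The rule $B$ is *consensual* on $G$ if, in every fully monitored play,
$$A^j_*\subseteq B(q^i_\infty)\quad\text{a.s., for every link } i\to j.$$
It is *strongly consensual* on $G$ if, in every partially monitored play, $A^{ij}_*\subseteq B(q^i_\infty)$ a.s. for every link $i\to j$.

Under partial monitoring, the restriction to $A^{ij}_*$ is needed even for expected utility rules, and it is what the proof in RSV delivers. For instance, an informed player may alternate between a safe action and an equally good correct guess, while her uninformed observer sees only the safe action.

### 2.3. Main results

We begin with bounds that hold on all networks.

**Proposition 2.2.** *On every network, expected utility rules are strongly consensual, hence consensual. On every network, consensual rules are pairwise.*

The first assertion is the theorem of RSV in our setting. The issue is where, between these two bounds, a given network lies.

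**Definition 2.3.** A *staircase* on $G$ is a family of functions $h_i:N_i\to(-\infty,0]$, not all zero, such that $h_i(i)=0$ for every $i$, and
$$h_i(j)-h_i(k)=h_l(j)-h_l(k)\quad\text{whenever } j,k\in N_i\cap N_l. \tag{2}$$

Since $G$ is strongly connected, these local heights cannot come from a single function on $I$. As in Penrose's impossible staircase, one can walk down and return to the starting point, although no player sees an inconsistency.

**Theorem 2.4.** *Let $G$ be a network.*

(i) *If $G$ has a staircase, every rule that is consensual on $G$ is an expected utility rule.*

(ii) *If $G$ has no staircase, some rule with three parameters and four actions is consensual on $G$ and is not an expected utility rule.*

The idea behind (i) is as follows. By duality, consensus is certified by a system of bets, one for each player, each contingent on the actions that she sees. These bets need not resemble utility differences. We slide a boundary between two actions $a$ and $b$ along the staircase, and integrate the bets. This produces a comparison of $a$ with $b$. The comparisons add up correctly wherever three cells meet at a full-support belief, and this is enough to recover a utility function.

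For (ii), we show that without a staircase, disagreement along links is controlled by the intransitivities that individual players see. A slight cyclic bias is then too weak to sustain any disagreement.

The other extreme is described by an ordinal version of Definition 2.3.

**Definition 2.5.** An *ordinal staircase* on $G$ is a family of sets $T_i$, with $i\in T_i\subseteq N_i$ for every $i$ and $T_i\ne N_i$ for some $i$, such that
$$j,k\in N_i\cap N_l,\quad j\in T_i,\quad k\in T_l\quad\Longrightarrow\quad k\in T_i. \tag{3}$$

Condition (3) is the weak axiom of revealed preference for the choices $T_i$ from the menus $N_i$. A staircase yields an ordinal one, with $T_i=\{j:h_i(j)=0\}$.

**Theorem 2.6.** *All pairwise rules, for all finite $\Omega$ and $A$, are consensual on $G$ if and only if $G$ has no ordinal staircase.*

There are therefore three kinds of networks, and Section 4 shows that each occurs.

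| The network has | The consensual rules are |
|---|---|
| a staircase | exactly the expected utility rules |
| an ordinal staircase, but no staircase | a class strictly between the other two |
| no ordinal staircase | exactly the pairwise rules |

We do not describe the intermediate classes further. Under partial monitoring they disappear.

**Theorem 2.7.** *If $G$ has a one-way link, the strongly consensual rules on $G$ are exactly the expected utility rules. If all links of $G$ are two-way, they are exactly the pairwise rules.*

## 3. Applications and related literature

### 3.1. Social networks

The kind of a network can be found in polynomial time. The existence of a staircase is a linear feasibility problem. For ordinal staircases, start from $T_i=\{i\}$ and add the elements required by (3) until none is missing. An ordinal staircase exists if and only if $T_i\neq N_i$ for some $i$ at the end.

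Two simple criteria are often enough.

**(a)** *If some one-way link $i\to j$ lies on no cycle of length three or four of the underlying undirected graph, then $G$ has a staircase.* Indeed, $N_i\cap N_l=\{j\}$ whenever $l\ne i$ and $j\in N_l$. We may thus set $h_i(j)=-1$ and let all other heights be zero.

**(b)** *If for each one-way link $i\to j$ some player $l$ observes $i$ and has a two-way link with $j$, then $G$ has no ordinal staircase.* Indeed, by (3), each set $T_l$ contains all players who have a two-way link with $l$. For a one-way link $i\to j$ we then have $i\in T_i$ and $j\in T_l$, so $j\in T_i$.

Mueller-Frank (2013) studies choice correspondences on undirected networks. He shows that, under union consistency, the actions of a player are acceptable to her neighbors once learning has ended. The sufficiency of the pairwise property on undirected networks is a version of his theorem, and we claim no novelty for that case. Theorem 2.6 identifies all directed networks to which it extends.

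### 3.2. Getting to agreement

Parikh and Krasucki (1990) and Ménager (2006) give conditions on a single-valued decision function that suffice for consensus on all strongly connected networks. These are convexity and expected utility maximization, respectively. RSV (Section 3.3) compare the two conditions, and that comparison prompted our question.

Another line of work keeps the sure-thing principle and restricts the network. Krasucki (1996) and Crescenzi (2022) obtain consensus when the two-way links connect all players. Sugiura (2026) studies networks that ensure consensus under a condition called pseudo-reciprocity.

Theorem 2.4 runs in the other direction: it derives a utility function from consensus on one fixed network, and identifies the networks for which this is possible. Our setting also differs, because **P2** concerns correspondences and must hold however ties are broken. The difference matters. In the example of Section 4.3 the two-way links connect all players, and yet the network may force expected utility.

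### 3.3. Utility representations

Pairwise rules use skew-symmetric comparisons, as in regret theory (Loomes and Sugden, 1982). Their cells form a polyhedral subdivision of the simplex. For expected utility rules this subdivision is *regular* (De Loera et al., 2010), a condition that also characterizes the multiple-choice questions that can be elicited truthfully (Lambert and Shoham, 2009). The rule in Section 4.1 is a version of the classical twisted-triangle example of a non-regular subdivision.

Several of our tools are borrowed. Certifying agreement by bets is familiar from the theory of common priors (Samet, 1998). The passage from local comparisons to a global utility is in the spirit of Saks and Yu (2005). A staircase is a non-zero 1-cocycle, non-negative on links, of the simplicial complex generated by the sets $N_i$. This complex is a variant of the neighborhood complex of Lovász (1978), and the cohomological reading of impossible figures is due to Penrose (1992).

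## 4. Examples

The first example gives the rules used in Theorem 2.4(ii). The second shows one of them failing on a triangle, without any ties. The last two exhibit networks of the three kinds.

### 4.1. A cyclic bias

Let $\Omega=\{1,2,3\}$ and $A=\{0,1,2,3\}$. The indices $1,2,3$ are read cyclically. Action $0$ is abstention. Action $k$ is a bet that wins $3$ if $\omega=k$ and loses $2$ otherwise. Its expected gain is $y_k=5q_k-2$, so that $y_1+y_2+y_3=-1$.

Fix $\rho>1$. When a player compares bet $k$ with bet $k+1$, she magnifies the stakes of the former by $\rho$:
$$\varphi_{k0}\cdot q=y_k,\qquad \varphi_{k,k+1}\cdot q=\rho y_k-y_{k+1},\qquad\varphi_{ba}=-\varphi_{ab}.$$
Let $B_\rho(q)=\{a:\varphi_{ab}\cdot q\ge0\text{ for all }b\}$.

*$B_\rho$ is a pairwise rule.* The cells are closed. If no $y_k$ is positive, then $0\in B_\rho(q)$. If only $y_k$ is positive, then $k\in B_\rho(q)$. If $y_k$ and $y_{k+1}$ are positive, then $y_{k-1}<0$, and $B_\rho(q)$ contains $k$ or $k+1$ according to the sign of $\rho y_k-y_{k+1}$. So $B_\rho(q)$ is never empty.

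To check (1), let $a\in B_\rho(q)$, $b\ne a$ and $\varphi_{ab}\cdot q=0$. If $\{a,b\}=\{0,k\}$, then $y_k=0$ and $y_{k\pm1}\le0$. If $\{a,b\}=\{k,k+1\}$, then $y_{k+1}=\rho y_k\ge0>y_{k-1}$. In both cases $b\in B_\rho(q)$. The converse implication in (1) follows from skew-symmetry.

*$B_\rho$ is not an expected utility rule.* Suppose that $u$ represents it, and normalize $u_0=0$. Actions $0$ and $k$ are tied along a segment of the line $y_k=0$, and only $0$ is acceptable at the uniform belief. Hence $u_k\cdot q=t_ky_k$ with $t_k>0$. Actions $k$ and $k+1$ are tied at beliefs with $y_{k+1}=\rho y_k>0$, so $t_k=\rho t_{k+1}$. This gives $\rho^3=1$, a contradiction.

*The comparisons are almost additive.* For every $a\in B_\rho(q)$ and all $b,c\in A$,
$$|(\varphi_{ab}+\varphi_{bc}+\varphi_{ca})\cdot q|\le(\rho-1)\,(\varphi_{ab}\cdot q+\varphi_{ac}\cdot q). \tag{4}$$
Both terms on the right are non-negative, and the left side vanishes unless $a,b,c$ are distinct.

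If $\{a,b,c\}=\{0,k,k+1\}$, the left side is $(\rho-1)|y_k|$. For $a\in\{0,k\}$, one of the two terms equals $|y_k|$. For $a=k+1$, their difference is $\pm\rho y_k$.

If $\{a,b,c\}=\{1,2,3\}$ and $a=k$, the left side is $\rho-1$. The sum of the two terms is at least
$$\varphi_{k,k+1}\cdot q+\rho^{-1}\varphi_{k,k-1}\cdot q=(\rho+\rho^{-1}+1)y_k+1\ge1 .$$

### 4.2. Disagreement on a triangle

Consider the ring $1\to2\to3\to1$. Two distinct sets $N_i$ share only one player, so $h_i(i+1)=-1$ defines a staircase. By Theorem 2.4, no rule $B_\rho$ is consensual on this ring. Here is an explicit failure for $\rho=4$.

Nature draws a parameter and an action profile, with probabilities proportional to the following weights.

| profile | $\omega=1$ | $\omega=2$ | $\omega=3$ |
|---|---|---|---|
| $(1,2,0)$ | 4 | 5 | 0 |
| $(1,0,0)$ | 5 | 4 | 5 |

It then applies one uniformly chosen cyclic shift to the parameter and to all non-zero actions. Independently, it rotates the profile uniformly among the players. Each player is told her own action and that of her neighbor, and repeats her action forever. Up to cyclic shifts, the beliefs are as follows.

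| own action, neighbor's action | belief, up to scale | $(y_1,y_2,y_3)$, up to scale | $B_4$ |
|---|---|---|---|
| $1,2$ | $(4,5,0)$ | $(2,7,-18)$ | $\{1\}$ |
| $1,0$ | $(10,4,9)$ | $(4,-26,-1)$ | $\{1\}$ |
| $0,1$ | $(9,9,5)$ | $(-1,-1,-21)$ | $\{0\}$ |
| $0,0$ | $(1,1,1)$ | $(-1,-1,-1)$ | $\{0\}$ |

Each player uses her only acceptable action. With probability one, at least two of them reject the action they observe.

### 4.3. A circle with a single one-way link

Let the links be $1\leftrightarrow2\leftrightarrow\cdots\leftrightarrow n$ and $1\to n$. For $n=3$, criterion (b) rules out an ordinal staircase.

For $n=4$, any family satisfying (3) contains the two-way neighbors, so $2\in T_1$ and $4\in T_3$. Since $2,4\in N_1\cap N_3$, we get $4\in T_1$. Again there is no ordinal staircase.

For $n\ge5$, criterion (a) provides a staircase.

### 4.4. Tournaments

In a tournament, each pair of players is joined by exactly one link. The sets $T_i=\{i\}$ then form an ordinal staircase.

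Suppose in addition that any three players belong to a common set $N_l$. Given a staircase, the differences $h_l(j)-h_l(k)$ would be defined for all pairs and additive on all triples. They would thus be the differences of a single function on $I$. This function is non-increasing along links, hence constant, which is a contradiction.

A uniformly random tournament on $n$ players violates this additional condition with probability at most $\binom n3(7/8)^{n-3}$. It fails to be strongly connected with probability at most $n^2(3/4)^{n-2}$. Hence the proportion of tournaments that are networks of the intermediate kind tends to one.

## 5. Proofs

Besides Farkas' lemma and elementary facts on faces, we use four published results. A *fan* is a finite family of pointed polyhedral cones that is closed under taking faces, and in which any two cones meet in a common face.

- **Separation** (Fulton, 1993, Section 1.2). If polyhedral cones $C,C'$ meet in a common face, there is a vector $\varphi$ that is non-negative on $C$, non-positive on $C'$, and satisfies $C\cap\varphi^\perp=C\cap C'=C'\cap\varphi^\perp$.
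- **Nerve theorem** (Björner, 1995, Section 10). If the union of finitely many polytopes is convex and non-empty, their nerve is contractible.
- **Stiemke's lemma** (Stiemke, 1915). A linear subspace of $\mathbf R^m$ that meets $\mathbf R^m_+$ only at $0$ is orthogonal to a strictly positive vector.
- **Completion of fans** (Ewald and Ishida, 2006; Rohrer, 2011). Every fan in $\mathbf R^m$ is a subfamily of a fan whose cones cover $\mathbf R^m$.

### 5.1. Steady states

To treat both forms of monitoring at once, we introduce a finite set $X$ of *channels*. Player $i$ *owns* a non-empty set $O_i$ of channels, and *sees* a set $X_i\supseteq O_i$.

- In the *full structure*, $X=I$, $O_i=\{i\}$ and $X_i=N_i$.
- In the *partial structure*, $X$ is the set of links, $O_i$ consists of the links $l\to i$, and $X_i$ consists of all links with endpoint $i$, in either direction.

A *steady state* consists of a random parameter $\omega$, of $\sigma$-fields $\mathcal F^i$ with associated beliefs $q^i$, and of random actions $(a_x)_{x\in X}$. We require that $a_x$ be $\mathcal F^i$-measurable for $x\in X_i$, and that $a_x\in B(q^i)$ a.s. for $x\in O_i$. The steady state is *agreeable* if $a_x\in B(q^i)$ a.s. for all $i$ and all $x\in X_i$.

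**Lemma 5.1.** *A rule is consensual (resp. strongly consensual) if and only if all steady states of the full (resp. partial) structure are agreeable.*

**Proof.** Suppose that all steady states are agreeable, and consider a play. Since $q^i_n\to q^i_\infty$ a.s. and the cells are closed, $A^i_*\subseteq B(q^i_\infty)$ a.s. Fix $a\in A$, and order $A$ with $a$ first. Let $a_x$ be the first element of $A^j_*$ if $x=j$, and of $A^{ij}_*$ if $x=(i\to j)$. With $\mathcal F^i=\mathcal H^i_\infty$, this is a steady state. Hence, for each link $i\to j$, we have $a\in B(q^i_\infty)$ a.s. on the event $\{a\in A^j_*\}$ (resp. $\{a\in A^{ij}_*\}$). Since $a$ is arbitrary, the required inclusion follows.

Conversely, given a steady state, set $\mathcal H^i_n=\mathcal F^i$, and let player $j$ play the actions $a_x$, $x\in O_j$, in rotation. In the full structure this play is fully monitored. In the partial structure it is partially monitored, with $A^{ij}_*=\{a_{i\to j}\}$. Definition 2.1 then says that the steady state is agreeable. $\square$

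### 5.2. Proof of Proposition 2.2

For the first assertion we repeat the argument of RSV. Let $u$ represent $B$, take a steady state of the partial structure, and set $V_i=\mathbf E[\max_a u_a\cdot q^i]$. For a link $x=(i\to j)$,
$$V_j=\mathbf E[u_{a_x}\cdot q^j]=\mathbf E[u_{a_x}(\omega)]=\mathbf E[u_{a_x}\cdot q^i]\le V_i .$$
By strong connectedness, equality holds on every link. Hence $a_x\in B(q^i)$ a.s.

The second assertion follows from the next lemma, by applying Separation to each pair of cells. Call a cell *solid* if it has non-empty interior in $\mathbf R^\Omega$.

**Lemma 5.2.** *Let $B$ be consensual on some network. Then its cells are polyhedral cones, and any two of them meet in a common face. The solid cells cover $\mathbf R^\Omega_+$, and every cell is a face of a solid cell.*

**Proof.** Let $z_1,z_2\in C_a\setminus\{0\}$, and let $b$ be any action with $z_1+z_2\in C_b$. Draw $(\omega,s)\in\Omega\times\{1,2\}$ with probability proportional to $z_s(\omega)$. One player learns $s$ and plays $a$. The others learn nothing and play $b$. This is a steady state, so it is agreeable.

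Someone observes the informed player, hence $z_1+z_2\in C_a$. The informed player observes someone, hence $z_1,z_2\in C_b$. Thus $C_a$ is convex, and $C_a\cap C_b$ is a face of $C_a$ for all $a$ and $b$. In particular, a cell that contains a relative interior point of $C_a$ contains $C_a$. Distinct solid cells therefore have disjoint interiors.

The cells that are not solid are nowhere dense. Hence the union of the solid cells is closed and dense in $\mathbf R^\Omega_+$, and equals $\mathbf R^\Omega_+$.

Fix a solid cell $C_a$, and separate it by a hyperplane from each of the other solid cells. Let $P$ be the intersection of $\mathbf R^\Omega_+$ with the resulting closed half-spaces that contain $C_a$. The interior of $P$ meets no other solid cell, so it lies in $C_a$. Thus $C_a=P$ is polyhedral.

Finally, a relative interior point of an arbitrary cell $C_b$ lies in some solid cell $C_a$. Then $C_b=C_a\cap C_b$ is a face of $C_a$. $\square$

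### 5.3. Proof of Theorem 2.4(i)

We work in either structure. A *staircase of the structure* is a family of functions $h_i:X_i\to(-\infty,0]$, not all zero, such that $h_i=0$ on $O_i$, and $h_i-h_l$ is constant on $X_i\cap X_l$ for all $i,l$. In the full structure this is Definition 2.3. By Lemma 5.1, Theorem 2.4(i) is a special case of the following statement.

**Proposition 5.3.** *Let $B$ be consensual on $G$. Suppose that one of the two structures has a staircase, and that all steady states of that structure are agreeable. Then $B$ is an expected utility rule.*

We need two lemmas. A *view* of player $i$ is an element $v\in A^{X_i}$. For such a view, set
$$D_i(v)=\bigcap_{x\in O_i}C_{v_x},\qquad F_i(v)=\bigcap_{x\in X_i}C_{v_x}.$$
These are polyhedral cones by Lemma 5.2.

**Lemma 5.4.** *Under the assumptions of Proposition 5.3, there are vectors $\psi_i(v)\in\mathbf R^\Omega$ such that*
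$$\psi_i(v)\cdot z\ge0\ \text{ for } z\in D_i(v),\ \text{ with strict inequality if } z\notin F_i(v), \tag{5}$$
$$\sum_i\psi_i(d|_{X_i})\le0\ \text{ in every coordinate, for every } d\in A^X. \tag{6}$$

**Proof.** Let $\Gamma_i(v)$ be a finite set of probability vectors that generates $D_i(v)$. It is empty if $D_i(v)=\{0\}$. Call a triple $(i,v,g)$ with $g\in\Gamma_i(v)$ *bad* if $g\notin F_i(v)$. Consider the following system in the unknowns $m(d)\in\mathbf R^\Omega_+$ and $\lambda_i(v,g)\ge0$:
$$\sum_{d:\ d|_{X_i}=v}m(d)=\sum_{g\in\Gamma_i(v)}\lambda_i(v,g)\,g\quad\text{for all } i,v,\qquad\sum_{(i,v,g)\text{ bad}}\lambda_i(v,g)=1 .$$

Suppose it has a solution. Then $m\ne0$. Draw $(\omega,d)$ with probability proportional to $m(d)(\omega)$, and set $a_x=d_x$. Tell player $i$ her view $v=d|_{X_i}$, together with an element $g\in\Gamma_i(v)$ drawn with conditional probability proportional to $\lambda_i(v,g)g(\omega)$.

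By the first equation, the joint probability of $(\omega,v,g)$ is proportional to $\lambda_i(v,g)g(\omega)$. Her belief is therefore $g$, which lies in $D_i(v)$. So this is a steady state. By the second equation it is not agreeable, a contradiction.

The system is thus infeasible. Farkas' lemma gives multipliers $\psi_i(v)$ that satisfy (6), with $\psi_i(v)\cdot g\ge0$ for all triples and $\psi_i(v)\cdot g>0$ for bad ones. If $z\in D_i(v)$ and $\psi_i(v)\cdot z=0$, then $z$ is a non-negative combination of generators that lie in $F_i(v)$. This proves (5). $\square$

The second lemma is the step that uses the consistency of the heights. Note that the views that appear in it need not be restrictions of a single profile.

**Lemma 5.5.** *Let $(h_i)$ be a staircase of the structure, let $S$ be a finite set, and let $a\in S$. Let $f_i:S^{X_i}\to\mathbf R^\Omega$ satisfy $f_i(a,\dots,a)=0$, and $\sum_i f_i(d|_{X_i})=0$ for every $d\in S^X$. Let $\gamma:\mathbf R\to S$ be a step function that equals $a$ outside a bounded interval. Then*
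$$\sum_i\int_{\mathbf R} f_i\Big(\big(\gamma(h_i(x)-t)\big)_{x\in X_i}\Big)\,dt=0 .$$

**Proof.** Regard $f_i$ as a function on $S^X$. For $R\subseteq X$, let $d^R$ agree with $d$ on $R$ and equal $a$ elsewhere. For $T\subseteq X$, define
$$f_{i,T}(d)=\sum_{R\subseteq T}(-1)^{|T\setminus R|}f_i(d^R).$$
By Möbius inversion, $f_i=\sum_T f_{i,T}$. The function $f_{i,T}$ depends only on $d|_T$, and it vanishes when $d$ equals $a$ throughout $T$. It is identically zero unless $T\subseteq X_i$. Finally, $\sum_i f_{i,T}=0$ for every $T$.

The expression in the lemma therefore equals
$$\sum_{T\ne\emptyset}\ \sum_{i:\,T\subseteq X_i}\int_{\mathbf R} f_{i,T}\Big(\big(\gamma(h_i(x)-t)\big)_{x\in T}\Big)\,dt ,$$
where every integrand has bounded support. Fix $T$. The restrictions $h_i|_T$, for the players $i$ with $T\subseteq X_i$, differ by constants. By translating $t$ in each integral, we may replace them all by one and the same function. The sum of the integrands over $i$ is then zero. $\square$

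**Proof of Proposition 5.3.** Let $A^+\subseteq A$ contain exactly one action for each distinct solid cell. Let $\psi$ be given by Lemma 5.4.

*Step 1. Comparing two actions.* Let $a\in A^+$. By (5), each $\psi_i(a,\dots,a)$ is non-negative on $C_a$. By (6), their sum is non-positive there. So each of them vanishes on $C_a$. As $C_a$ is solid,
$$\psi_i(a,\dots,a)=0. \tag{7}$$

For $a,b\in A^+$, let $v_i^{ab}(t)$ be the view that equals $a$ on $\{x:h_i(x)>t\}$ and $b$ on the rest of $X_i$. Define
$$\chi_{ab}=\sum_i\int_{\mathbf R}\psi_i\big(v_i^{ab}(t)\big)\,dt .$$
By (7), $\chi_{aa}=0$, and the $i$th integrand vanishes unless $\min h_i\le t<0$. For $t$ in that interval, the view equals $a$ on $O_i$ and takes the value $b$ somewhere. Hence $D_i=C_a$ and $F_i=C_a\cap C_b$ at that view. The interval has positive length for some $i$, so (5) gives
$$\chi_{ab}\cdot z\ge0\ \text{ for } z\in C_a,\ \text{ with strict inequality if } z\notin C_b. \tag{8}$$

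*Step 2. Additivity where cells meet.* Let $a,b,c\in A^+$, not necessarily distinct, and suppose that their cells share a strictly positive vector $p$. Put $S=\{a,b,c\}$. For $d\in S^X$, (5) gives $\psi_i(d|_{X_i})\cdot p\ge0$ for each $i$. Since $p$ is strictly positive, (6) must hold with equality in every coordinate. Together with (7), this allows us to apply Lemma 5.5 to the functions $\psi_i$.

Choose $L>\max_{i,x}|h_i(x)|$. Let $\gamma$ equal $c$ on $(0,L]$, $b$ on $(L,2L]$, and $a$ elsewhere. The view $\gamma(h_i(\cdot)-t)$ is then

- $v_i^{ca}(t)$ for $-L\le t<0$;
- $v_i^{bc}(t+L)$ for $-2L\le t<-L$;
- $v_i^{ab}(t+2L)$ for $-3L\le t<-2L$;
- constantly equal to $a$ for all other $t$.

Lemma 5.5 yields
$$\chi_{ab}+\chi_{bc}+\chi_{ca}=0. \tag{9}$$
Taking $c=a$, we also get $\chi_{ab}=-\chi_{ba}$ whenever $C_a$ and $C_b$ share a strictly positive vector.

*Step 3. Utilities for the solid cells.* Let $Q=\{q\in\Delta(\Omega):q(\omega)\ge\eta\text{ for all }\omega\}$. Choose $\eta>0$ so small that $Q$ meets every intersection of solid cells that contains a strictly positive vector.

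The polytopes $C_a\cap Q$, $a\in A^+$, cover $Q$, so their nerve is contractible. By (9), $\chi$ is a 1-cocycle on this nerve with values in $\mathbf R^\Omega$. It is therefore a coboundary. That is, there are vectors $(u_a)_{a\in A^+}$ such that $\chi_{ab}=u_a-u_b$ whenever $C_a$ and $C_b$ share a strictly positive vector.

*Step 4. These utilities represent the solid cells.* Let $a\neq b$ be in $A^+$, and let $z$ be interior to $C_a$. We claim that $u_a\cdot z>u_b\cdot z$.

Take $z_0$ interior to $C_b$. The segment $[z_0,z]$ consists of strictly positive vectors, and it is covered by the solid cells. So there are distinct points $z_0,z_1,\dots,z_{r+1}=z$, in this order along the segment, and actions $c_0,\dots,c_r\in A^+$, with $[z_k,z_{k+1}]\subseteq C_{c_k}$ and $c_k\ne c_{k-1}$. An interior point of a solid cell lies in no other solid cell, so $c_0=b$ and $c_r=a$.

For $1\le k\le r$, we have $u_{c_k}-u_{c_{k-1}}=\chi_{c_kc_{k-1}}=-\chi_{c_{k-1}c_k}$. By (8), this linear form vanishes at $z_k$ and is non-negative at $z_{k+1}$. Hence it is non-negative at $z$. For $k=r$ it is positive at $z$, because $z\notin C_{c_{r-1}}$. Summing over $k$ proves the claim.

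Now let $P_a=\{z\in\mathbf R^\Omega_+:u_a\cdot z\ge u_c\cdot z\text{ for all }c\in A^+\}$. By the claim and continuity, $C_a\subseteq P_a$. By the claim again, $P_a$ misses the interiors of the other solid cells. So the interior of $P_a$ misses these cells altogether, and lies in $C_a$. Therefore
$$C_a=P_a\quad\text{for every } a\in A^+. \tag{10}$$

*Step 5. The remaining actions.* Let $b\notin A^+$. Put $S_b=\{c\in A^+:C_b\subseteq C_c\}$, and let $Z_b$ be the set of parameters at which all vectors of $C_b$ vanish. By Lemma 5.2, $C_b$ is a face of $C_a$ for some $a\in S_b$. A face of a polyhedral cone is obtained by imposing equality in those defining inequalities that are tight on it. By (10), this gives
$$C_b=\Big\{z\in\bigcap_{c\in S_b}C_c:\ z=0\text{ on }Z_b\Big\}.$$
Define
$$u_b=\frac1{|S_b|}\sum_{c\in S_b}u_c-\mathbf 1_{Z_b}.$$
Then $u_b\cdot q\le\max_{c\in A^+}u_c\cdot q$ for every belief $q$, with equality if and only if $q\in C_b$. Together with (10), this shows that $B(q)=\operatorname{argmax}_{a\in A}u_a\cdot q$. $\square$

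### 5.4. Proof of Theorem 2.4(ii)

Let $\Theta$ be the space of skew-symmetric functions $\theta:I\times I\to\mathbf R$. For $i\in I$ and $j,k\in N_i$, write
$$\partial\theta(i,j,k)=\theta(i,j)+\theta(j,k)+\theta(k,i).$$

**Lemma 5.6.** *If $G$ has no staircase, there is $\kappa>0$ such that every $\theta\in\Theta$ that is non-negative on links satisfies*
$$\max_{i\to j}\theta(i,j)\le\kappa\max_{i\in I,\ j,k\in N_i}|\partial\theta(i,j,k)| .$$

**Proof.** Let $\Theta_0$ be the kernel of $\partial$. For $\theta\in\Theta_0$, put $h_i(j)=\theta(j,i)$. Then $h_i(i)=0$ and $h_i(j)-h_i(k)=\theta(j,k)$, so (2) holds. As there is no staircase, an element of $\Theta_0$ that is non-negative on links must vanish on links.

By Stiemke's lemma, there are weights $w_{ij}>0$ such that the linear form $\theta\mapsto\sum_{i\to j}w_{ij}\theta(i,j)$ vanishes on $\Theta_0$. This form is therefore a linear combination of the forms $\theta\mapsto\partial\theta(i,j,k)$. The bound follows, because all its weights are positive. $\square$

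Choose $1<\rho<1+1/(2\kappa)$. We saw in Section 4.1 that $B_\rho$ is not an expected utility rule. To show that it is consensual, take a steady state of the full structure, and set
$$\theta(j,k)=\mathbf E[\varphi_{a_ja_k}(\omega)].$$
Then $\theta\in\Theta$. Conditioning on $\mathcal F^i$ gives
$$\theta(j,k)=\mathbf E[\varphi_{a_ja_k}\cdot q^i]\quad\text{for } j,k\in N_i. \tag{11}$$
By (1), $\theta$ is non-negative on links. Let $M$ be its largest value on a link. By (4) and (11),
$$|\partial\theta(i,j,k)|\le(\rho-1)\big(\theta(i,j)+\theta(i,k)\big)\le2(\rho-1)M .$$
Lemma 5.6 gives $M\le2\kappa(\rho-1)M$, so $M=0$. By (1) and (11), $a_j\in B_\rho(q^i)$ a.s. for every link $i\to j$. $\square$

### 5.5. Proof of Theorem 2.6

Assume first that $G$ has no ordinal staircase. Let $B$ be pairwise, and take a steady state of the full structure. Define $\theta$ as in Section 5.4, so that (11) holds, and put
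$$T_i=\{j\in N_i:\ a_j\in B(q^i)\text{ a.s.}\}.$$
Then $i\in T_i$. If $j\in T_i$ and $k\in N_i$, then (1) and (11) give $\theta(j,k)\ge0$, with equality if and only if $k\in T_i$.

Under the hypotheses of (3), both $\theta(j,k)$ and $\theta(k,j)$ are thus non-negative. Hence $\theta(j,k)=0$ and $k\in T_i$, so (3) holds. As there is no ordinal staircase, $T_i=N_i$ for every $i$, and the steady state is agreeable.

Assume now that $(T_i)$ is an ordinal staircase. We construct a pairwise rule that is not consensual.

*Signs.* Write $j\succ k$ if $j\in T_i$ and $k\in N_i\setminus T_i$ for some $i$. By (3), $j\succ k$ is impossible if $k\in T_l$ and $j\in N_l$ for some $l$. In particular $\succ$ is asymmetric. Set $\sigma(j,k)=1$ if $j\succ k$, $\sigma(j,k)=-1$ if $k\succ j$, and $\sigma(j,k)=0$ otherwise. Then, for $j\in T_i$ and $k\in N_i$,
$$\sigma(j,k)=0\ \text{ if } k\in T_i,\qquad\sigma(j,k)=1\ \text{ if } k\notin T_i. \tag{12}$$

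*Cones.* Let $\Omega=\{0,1\}^I$. For $v\in\{0,1\}^{N_i}$, let $g_{i,v}$ be the uniform distribution on $\{\omega:\omega|_{N_i}=v\}$. For $j\in I$ and $s\in\{0,1\}$, let $K_{j,s}$ be the cone generated by all $g_{i,v}$ with $j\in T_i$ and $v_j=s$. We claim that any two of these cones meet in a common face.

The cones $K_{j,0}$ and $K_{j,1}$ have disjoint supports, so they meet in the face $\{0\}$. For $K_{j,s}$ and $K_{k,t}$ with $j\ne k$, define $f\in\mathbf R^\Omega$ by
$$f(\omega)=\begin{cases}\sigma(j,k)&\text{if }\omega_j=s,\ \omega_k=t,\\ 2&\text{if }\omega_j=s,\ \omega_k\ne t,\\ -2&\text{if }\omega_j\ne s,\ \omega_k=t,\\ 0&\text{otherwise.}\end{cases}$$
Let $g=g_{i,v}$ be a generator of $K_{j,s}$. There are three cases.

- If $k\notin N_i$, then $f\cdot g=(\sigma(j,k)+2)/2>0$.
- If $k\in N_i$ and $v_k\ne t$, then $f\cdot g=2$.
- If $k\in N_i$ and $v_k=t$, then $f\cdot g=\sigma(j,k)$. By (12), this is $1$ if $k\notin T_i$. It is $0$ if $k\in T_i$, in which case $g$ is also a generator of $K_{k,t}$.

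Thus $f$ is non-negative on $K_{j,s}$, and $K_{j,s}\cap f^\perp\subseteq K_{k,t}$. Exchanging the two cones turns $f$ into $-f$. Hence $f$ is non-positive on $K_{k,t}$, and $K_{k,t}\cap f^\perp\subseteq K_{j,s}$. The claim follows.

*The rule.* By the claim, the cones $K_{j,s}$ and their faces form a fan. Extend it to a fan $\Sigma$ that covers $\mathbf R^\Omega$. Let the action set be $\Sigma$, and put $B(q)=\{K\in\Sigma:q\in K\}$. This is a rule, and it is pairwise by Separation.

*The steady state.* Draw $\omega$ uniformly. Player $i$ learns $v=\omega|_{N_i}$ and plays $K_{i,\omega_i}$. She knows her neighbors' actions. Her belief $g_{i,v}$ lies in $K_{i,\omega_i}$, because $i\in T_i$. So this is a steady state.

Choose $i$ and $k\in N_i\setminus T_i$. The vector $f$ attached to the pair $K_{i,v_i},K_{k,v_k}$ satisfies $f\cdot g_{i,v}=1$, and it is non-positive on $K_{k,v_k}$. Hence player $i$ rejects the action of player $k$ with probability one. $\square$

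### 5.6. Proof of Theorem 2.7

Suppose that $e=(i\to j)$ is a one-way link. In the partial structure, $e$ is seen only by $i$ and $j$, it is not owned by $i$, and $X_i\cap X_j=\{e\}$. Setting $h_i(e)=-1$ and all other heights to zero therefore defines a staircase of that structure. By Lemma 5.1 and Proposition 5.3, every strongly consensual rule is an expected utility rule. The converse is part of Proposition 2.2.

Suppose now that all links are two-way. Strongly consensual rules are pairwise by Proposition 2.2. Conversely, let $B$ be pairwise, and take a steady state of the partial structure. Let $x=(i\to j)$ and $x'=(j\to i)$. Both players see both channels, $i$ owns $x'$, and $j$ owns $x$. By (1),
$$0\le\mathbf E[\varphi_{a_{x'}a_x}\cdot q^i]=\mathbf E[\varphi_{a_{x'}a_x}(\omega)]=\mathbf E[\varphi_{a_{x'}a_x}\cdot q^j]\le0 .$$
The first integrand is non-negative, so it vanishes a.s. By (1) again, $a_x\in B(q^i)$ a.s. The steady state is agreeable, and Lemma 5.1 completes the proof. $\square$
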